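# Kullback–Leibler Identity Testing for Stochastic Languages Is Doubly Exponential in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Singh and Thakkar test a source of strings against a rational stochastic language in $\ell_1$ distance, and propose Kullback–Leibler (KL) divergence as a next step. We determine the cost of this step when the source is promised to be a probabilistic automaton.

Suppose that source and reference have at most $n$ states, at most $n$ letters, and no nonzero probability below $n^{-2}$. At any fixed accuracy, the worst-case sample complexity is $2^{2^{\Theta(n)}}$ in either direction of the divergence. Over two letters, $2^{2^{\Omega(n/\log n)}}$ samples are needed even if all nonzero probabilities are at least $1/64$ and strings have expected length three. The hard references have simple rational weights, while the hard sources necessarily use high-precision weights.

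For the divergence with the reference as first argument, we need no assumption on the probabilities of the source. Here we identify the quantity that governs the cost for each reference. We also prove that the cost is only singly exponential for unambiguous references whose probabilities are bounded below.

## 1 Introduction

An identity tester receives a reference distribution $Q$ and samples from an unknown source $P$. It must tell $P=Q$ from the case where the two are far apart. Agarwal, Singh and Thakkar [2] study this problem for distributions over strings, using truncation and the $\ell_1$ distance. They set KL divergence aside because it breaks down when $P$ misses part of the support of $Q$, and they list it as future work.

Some assumption on $P$ is needed. If $Q$ has infinite support, deleting one long string makes $D_{\mathrm{KL}}(Q\|P)$ infinite at an arbitrarily small cost in $\ell_1$. The natural assumption in the framework of [2] is that $P$ is also a finite-state model. This leads to a question about automata: *how closely can one small probabilistic automaton imitate another while forbidding one of its strings?*

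It is classical that the shortest forbidden string can be exponentially long [9]. This does not answer the question. Two distinct $n$-state automata already disagree on a string of length below $2n$ [12], so attaching simple weights to the classical examples gives pairs that are only singly exponentially close. To do better, the weights must cancel almost perfectly on all short strings.

Our results are the following.

1. **A hidden difference in support.** We construct two binary probabilistic automata with $O(k\log k)$ states and nonzero weights at least $1/64$. Their $\ell_1$ distance is at most $2^{-2^k}$, and both KL divergences are infinite (Theorem 5). A similar pair exists among stochastic regular expressions of size $O(k^2\log^3k)$, where the parameters of the reference have polynomially many bits (Theorem 13).

2. **A bound for each reference.** Let $Q$ have exponential tails at length scale $L$. Let $\gamma$ be its squared Hellinger distance from the $n$-state sources that miss part of its support. Detecting $D_{\mathrm{KL}}(Q\|P)>\varepsilon$ among $n$-state sources takes between $\Omega(1/\gamma)$ and $\widetilde O(n^2|\Sigma|(1/\gamma+L/\varepsilon))$ samples (Theorem 19).

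3. **The worst case.** For $n$ states, at most $n$ letters, nonzero weights at least $n^{-2}$ and fixed $\varepsilon$, the sample complexity is $2^{2^{\Theta(n)}}$ in both directions (Corollary 20).

4. **Ambiguity is necessary.** If the reference is unambiguous, with $m$ states and nonzero weights at least $\tau\le1/2$, then $\gamma\ge\tau^{\mathrm{poly}(n,m)}$. The source may have any ambiguity and any nonnegative weights (Theorem 10 and Corollary 21).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the results about automata, and Section 5 treats expressions. Section 6 derives the sample bounds, and Section 7 lists what remains open. Three auxiliary proofs are in the appendix.

## 2 Related Work

### 2.1 Stochastic Languages

Denis and Esposito [8] develop the theory of rational stochastic languages. The tester of [2] and its successor in [3] both use the $\ell_1$ distance. Abe and Warmuth [1] show that probabilistic automata can be trained in KL divergence from polynomially many strings of a given length. A learner can smooth its hypothesis, whereas a tester has to judge the two distributions as they are.

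The closest result on KL divergence is computational. Cortes, Mohri, Rastogi and Riley [6] show that it can be computed in polynomial time for unambiguous automata and is PSPACE-hard in general. Our results give a statistical counterpart of this separation. We know of no earlier doubly exponential sample bound, upper or lower, for this testing problem.

Kiefer and Mascle [10] prove that nonnegative integer matrices of joint spectral radius at most one have a short zero product if they have one at all. In Theorem 10 the weights are real and the first zero may be exponentially far away, so we find a short string with a noticeable error instead.

We borrow several ideas. Binary counters are the standard way to build automata with a long shortest rejected string [9]. Simulating signed weights by probabilities goes back to Turakainen [11]. The central estimate in Lemma 11 is Bochi's [5], with the constants made explicit. Lemma 12 is a standard fact of the kind used to approximate the joint spectral radius [4].

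### 2.2 Distribution Property Testing

Daskalakis, Kamath and Wright [7] show that worst-case identity testing in KL divergence is impossible even on finite domains. They suggest an analysis for each reference as a way around this. Theorem 19 gives such an analysis for finite-state sources. Its statistical tools, likelihood-ratio tests with upper brackets and a comparison of KL with Hellinger distance, are classical [13]. We prove the versions that we use.

## 3 Preliminaries and Notation

A *stochastic language* is a probability distribution on $\Sigma^*$. Our hard instances give no mass to the empty string, as [2] requires.

**Definition 1 (Automata).** A *weighted automaton* consists of a real row vector $\lambda$, matrices $M_\sigma$ for $\sigma\in\Sigma$, and a column vector $\mu$. It computes $w\mapsto\lambda M_w\mu$, where $M_w=M_{w_1}\cdots M_{w_{|w|}}$. A path is *accepting* if its initial, transition and final weights are all nonzero. The automaton is *unambiguous* if no string labels two accepting paths. It is *probabilistic* if:

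1. its weights are nonnegative and every state lies on an accepting path;
2. its initial weights sum to one;
3. at each state, the final weight and the outgoing weights sum to one.

**Definition 2 (Classes of Sources).** The class $\mathcal P(n)$ consists of the stochastic languages computed by nonnegative automata with at most $n$ states. For $0<\tau\le1/2$, the class $\mathcal P(n,\tau)$ consists of those computed by probabilistic automata with at most $n$ states and no nonzero weight below $\tau$.

Every member of $\mathcal P(n)$ has a probabilistic automaton with at most $n$ states [8]. To obtain it, delete the useless states and rescale each remaining state by the total weight generated from it. We assume $n\ge2$ throughout.

We use the quantities
$$D_{\mathrm{KL}}(X\|Y)=\sum_wX(w)\ln\frac{X(w)}{Y(w)},\qquad H^2(X,Y)=\frac12\sum_w\Big(\sqrt{X(w)}-\sqrt{Y(w)}\Big)^2 .$$
Recall that $H$ is a metric, that $H^2$ is subadditive over independent samples, and that $H^2\le\frac12\|X-Y\|_1\le\sqrt2H$. The notation $\widetilde O$ hides factors polylogarithmic in its argument.

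**Definition 3 (Length Scale).** A stochastic language $X$ has *length scale* $L\ge1$ if $X(|w|\ge t)\le e^{1-t/L}$ for all $t\ge0$. We then put $T(h)=\lceil L\ln(e/h)\rceil$, so that $X(|w|\ge T(h))\le h$.

Every $Q\in\mathcal P(m,\tau)$ has length scale $m\tau^{-m}$. Indeed, from any state its automaton halts after fewer than $m$ letters with probability at least $\tau^m$.

## 4 Finite State Models with Different Supports

The subset construction limits how well a difference in support can be hidden.

**Lemma 4.** *Let $Q\in\mathcal P(m,\tau)$ and $P\in\mathcal P(n)$, with $\operatorname{supp}Q\not\subseteq\operatorname{supp}P$. Then some $w$ with $|w|<m2^n$ satisfies $P(w)=0$ and $Q(w)\ge\tau^{m2^n+1}$.*

*Proof.* Take a shortest $w$ with $P(w)=0<Q(w)$, and fix an accepting path for $w$ in the automaton of $Q$. To each prefix, attach the current state of this path and the set of states reachable in the automaton of $P$. If two prefixes had the same pair, we could cut out the segment between them. Hence $|w|+1\le m2^n$. The fixed path has weight at least $\tau^{|w|+2}$. ∎

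This bound uses the disagreement on a single long string and ignores all shorter ones. Our main construction shows that its doubly exponential form is nevertheless correct.

**Theorem 5 (Hidden Difference in Support).** *Let $k\ge2$ be a power of two, and consider either of the following settings:*

*(a) $|\Sigma|=2$, $n=O(k\log k)$ and $\tau=1/64$;*

*(b) $|\Sigma|=k$, $n=O(k)$ and $\tau=1/(16k^2)$.*

*There are $P,Q\in\mathcal P(n,\tau)$ such that*
$$D_{\mathrm{KL}}(Q\|P)=D_{\mathrm{KL}}(P\|Q)=\infty,\qquad\|P-Q\|_1\le2^{-2^k}.$$
*Both have expected string length three, and all weights of $Q$ are integer multiples of $\tau$.*

Put $\ell=2^k-1$. The function $1-2^{|w|-\ell}$ is very close to one on short strings and vanishes at length $\ell$. Its obvious automaton produces this zero by cancellation, which nonnegative weights cannot do. We first compute the same function in such a way that one string of length $\ell$ has no accepting path at all. A zero of this kind survives the removal of negative weights.

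### 4.1 A Zero without Cancellation

Let $\Gamma=\{0,\dots,k-1\}$, and put
$$B_j=2^{2^j},\qquad c_j=B_{j+1}-B_j=B_j(B_j-1).$$
We describe a weighted automaton $\mathcal A_k$ over $\Gamma$ as a cost register automaton with linear updates, with one register for each state. The registers are $x_j,y_j$ for $j\in\Gamma$, and $z$. Initially $x_j=c_j/B_k$ and $y_j=z=0$. The letter $i$ performs the simultaneous updates
$$
\begin{aligned}
x_j&:=\frac{c_j}{B_i-1}(x_i+y_i),\qquad y_j:=0\qquad(j<i),\\
x_i&:=0,\qquad y_i:=x_i+y_i,\\
z&:=2z+2\sum_{j<i}x_j-2y_i .
\end{aligned}
$$
Registers with index above $i$ do not change. The output is $g=z+\sum_jx_j$.

Let $Z$ be the string of length $\ell$ whose $(t+1)$-st letter is the position of the lowest zero bit of $t$.

**Example 6.** For $k=2$ we have $Z=010$. The registers evolve as follows.

| prefix | $x_1$ | $y_1$ | $x_0$ | $y_0$ | $z$ | output |
|---|---|---|---|---|---|---|
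| empty | 3/4 | 0 | 1/8 | 0 | 0 | 7/8 |
| 0 | 3/4 | 0 | 0 | 1/8 | 0 | 3/4 |
| 01 | 0 | 3/4 | 1/2 | 0 | 0 | 1/2 |
| 010 | 0 | 3/4 | 0 | 1/2 | 0 | 0 |

The one-letter string $1$ skips a step of the counter and gives $(0,3/4,1/2,0,1/4)$. The register $z$ makes up for the skipped step, and the output is again $3/4$.

**Lemma 7.** *The automaton $\mathcal A_k$ computes $g(w)=1-2^{|w|-\ell}$ on every string, and $Z$ labels no accepting path. Its weights have absolute value at most $2$.*

*Proof.* We claim that at all times, and for every $h\in\Gamma$,
$$\sum_{j>h}x_j+\frac{B_h}{B_h-1}(x_h+y_h)=1.\tag{1}$$
For $h<i\le k$, telescoping gives
$$\sum_{h<j<i}c_j+\frac{B_h}{B_h-1}c_h=B_i.\tag{2}$$
The case $i=k$ proves (1) for the initial values. Now read a letter $i$. For $h\ge i$, the left side of (1) does not change. For $h<i$, equation (2) shows that its new value is $\sum_{j>i}x_j+\frac{B_i}{B_i-1}(x_i+y_i)$ in terms of the old registers. This equals one, which proves the claim.

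Let $g$ and $g'$ be the outputs before and after the letter $i$. Since $\sum_{j<i}c_j=B_i-2$,
$$2g-g'=\sum_{j>i}x_j+\Big(2-\frac{B_i-2}{B_i-1}\Big)(x_i+y_i)=1$$
by (1). Thus $1-g$ doubles at every letter. Its initial value is $2/B_k=2^{-\ell}$, which gives the formula for $g$. The bound on the weights follows from $c_j\le B_i-2$ for $j<i$.

After $t$ letters of $Z$, a path can be in $x_j$ only if bit $j$ of $t$ is zero, and in $y_j$ only if that bit is one. It cannot be in $z$. To see this by induction, let $i$ be the next letter. The states $y_i$ and $x_j$ with $j<i$ are unoccupied, so no path enters $z$. The other updates set bit $i$ and clear the lower bits, which increments $t$. At $t=\ell$ only states $y_j$ are occupied, and they are not final. ∎

For the binary alphabet we also need bounded out-degree.

**Lemma 8.** *Let $k=2^r$. There is a weighted automaton $\mathcal B_k$ over $\{0,1\}$ with $O(k\log k)$ states, one initial state, at most three transitions for each state and letter, weights in $[-2,2]$, and final weights in $\{0,1\}$. It computes $1-2^{t-\ell}$ on strings of length $(2t+1)r$, and zero on all other strings. Some string of length $(2\ell+1)r$ labels no accepting path.*

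*Proof.* Read the input as $r$ padding bits followed by blocks. Each block consists of the $r$ bits of a letter $i\in\Gamma$ and $r$ further padding bits. The values of padding bits are ignored. We keep the states and final weights of $\mathcal A_k$, and all new states are nonfinal.

The transitions out of $x_j$ or $y_j$ depend only on whether $i<j$, $i=j$ or $i>j$. Give each of these states a deterministic gadget with $O(r)$ states and weights one that makes this comparison. The gadget of $z$ just counts $r$ bits. Give each original state $q$ a delay line that reads $r$ bits and ends in $q$. On the last bit of $i$, a transition into $q$ is simulated by entering the delay line of $q$ with the same weight.

We make one exception, for the transitions from $x_i$ or $y_i$ to the states $x_j$ with $j<i$. These use a shared network. For $0\le s\le r$, create a state $(s,I)$ for every nonempty initial segment $I$ of a dyadic interval $J\subseteq\Gamma$ of length $k/2^s$. There are $k$ such states for each $s$. Write $c(I)=\sum_{j\in I}c_j$. On either bit, $(s,I)$ moves to $(s+1,I')$ with weight $c(I')/c(I)$, for each nonempty intersection $I'$ of $I$ with a half of $J$. Identify $(r,\{j\})$ with $x_j$.

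For $j<i$, each padding string labels one path from $(0,[0,i))$ to $x_j$, and its weight is $c_j/(B_i-2)$. For $i\ge1$, we therefore replace the exceptional transitions by one transition into $(0,[0,i))$, of weight $(B_i-2)/(B_i-1)$. The initial state is $(0,[0,k))$, with weight $(B_k-2)/B_k$.

On a string of length $(2t+1)r$, accepting paths correspond bijectively, with equal weights, to those of $\mathcal A_k$ on the $t$ encoded letters. Strings of other lengths have no accepting path. Lemma 7 completes the proof. ∎

### 4.2 Replacing Signed Weights by Probabilities

*Proof of Theorem 5.* In setting (a), use $\mathcal B_k$, put $d=4$, and let $\chi(w)$ indicate that $|w|$ is an odd multiple of $r$. In setting (b), use $\mathcal A_k$, put $d=2k$, and let $\chi\equiv1$. In both settings there are at most $d$ initial states, and at most $d$ transitions for each state and letter.

Let $g$ be the function computed, and let $\nu(w)$ count the accepting paths on $w$. Then
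$$0\le\chi(w)-g(w)\le2^{|w|-\ell}.\tag{3}$$
Moreover, some string $w_0$ has $\chi(w_0)=1$ and $\nu(w_0)=g(w_0)=0$. Put $\kappa=1/(4d)$.

We define generators $X_{\theta,\phi}$ for $\theta\in\{-1,0,1\}$ and $\phi\in\{0,1\}$. At each step, a generator emits a uniform letter with probability $1/2$. Otherwise it emits a *label* in $\{0,1\}$ and halts. At the start it chooses one of two modes with equal probability, and the mode determines the label.

*First mode.* The generator follows a path of the weighted automaton and keeps a sign, initially $+1$. At the start and after each letter, it picks one of $d$ slots uniformly. Each available initial state or transition occupies one slot, and an empty slot kills the path. A choice of weight $a$ multiplies the sign by an independent random sign. This random sign has mean $a/4$ if $\theta\ne0$, and mean zero if $\theta=0$. Each of its values thus has probability at least $1/4$.

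The label is $1$ exactly when the path is alive in a final state and the sign equals $\theta$, or equals $+1$ when $\theta=0$. Given the letters $w$, summing over accepting paths shows that this has probability
$$\tfrac12\big(d^{-|w|-1}\nu(w)+\theta\kappa^{|w|+1}g(w)\big).$$

*Second mode.* The generator keeps a flag that survives the start and each letter with probability $\kappa$. In setting (a) it also keeps the length modulo $2r$. If $\phi=1$, the flag is alive and $\chi(w)=1$, then the label is a fair bit. Otherwise the label is $0$.

Altogether,
$$\Pr[\text{label}=1\mid w]=\tfrac14\Big(d^{-|w|-1}\nu(w)+\kappa^{|w|+1}\big(\theta g(w)+\phi\chi(w)\big)\Big).\tag{4}$$
Write $\delta_\sigma X$ for the language that emits $\sigma$ and then runs $X$. Define
$$Q=\tfrac12\delta_0X_{0,1}+\tfrac12\delta_1X_{0,0},\qquad P=\tfrac12\delta_0X_{1,0}+\tfrac12\delta_1X_{-1,1}.$$

By (4), we have $P(0w_01)=0<Q(0w_01)$ and $Q(1w_01)=0<P(1w_01)$. So both divergences are infinite.

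The first letter and $w$ have the same joint law under $P$ and $Q$. Given these, the label probabilities differ by $\frac14\kappa^{|w|+1}(\chi(w)-g(w))$. By (3), this is at most $2^{-\ell-2}$. Hence $\|P-Q\|_1\le2^{-\ell-1}=2^{-2^k}$.

The generators are probabilistic automata with the stated numbers of states. A transition emitting the first letter has probability at least $1/(16d)$. Every other transition has probability at least $1/(8d|\Sigma|)=\tau$. In $Q$ all random signs are fair, so all weights are multiples of $\tau$. Finally, $w$ has expected length one, and two more letters are emitted. ∎

**Remark 9.** The weights of $P$ are bounded away from zero, but they have exponentially many bits in $k$. This cannot be avoided. Suppose that all weights of two distinct $n$-state languages are multiples of $1/G$. They differ on a string of length below $2n$ [12], and hence by at least $G^{-2n-1}$.

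### 4.3 Unambiguous References

The reference in Theorem 5 has many accepting paths on the same string. We now show that some ambiguity is necessary.

**Theorem 10.** *Let $Q$ be computed by an unambiguous probabilistic automaton with $m$ states and nonzero weights at least $\tau\le1/2$. Let $P\in\mathcal P(n)$ with $\operatorname{supp}Q\not\subseteq\operatorname{supp}P$. Then some string $w$ of length $O((nm)^2\log(nm))$ satisfies*
$$|P(w)-Q(w)|\ge\tau^{O((nm)^4\log(nm))}.$$

The *joint spectral radius* of an automaton is $\lim_{t\to\infty}\max_{|w|=t}\|M_w\|^{1/t}$. We need two facts about it, both proved in the appendix.

**Lemma 11.** *Let $g$ be computed by a real-weighted automaton with at most $d$ states and joint spectral radius at most $\rho$, where $\rho\ge1$. Put $K=\lceil4d^2\ln(2d)\rceil$. Then every string $w$ satisfies*
$$|g(w)|\le e\,(2|w|+1)^{2K}\rho^{|w|}\max_{|u|\le K}|g(u)|.$$

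**Lemma 12.** *Let a nonnegative automaton have at most $d$ states and joint spectral radius $\rho>0$. For every integer $t\ge1$, there are a state $p$ and a string $v$ with $t\le|v|\le dt$ and $M_v(p,p)\ge d^{-d}\rho^{|v|}$.*

We apply these lemmas to the ratio $P/Q$. If its automaton has almost no exponential growth, Lemma 11 turns the missing string into an error on a short string. If it does grow, Lemma 12 finds a state responsible for the growth. That state either matters little on short strings and can be deleted, or it produces an error of its own.

*Proof of Theorem 10.* Let $\chi$ be the indicator of $\operatorname{supp}Q$. Replacing the nonzero weights of $Q$ by ones gives an automaton for $\chi$. Every state is useful, so unambiguity allows at most one path with a given label between two given states. This automaton therefore has joint spectral radius at most one.

Inverting the nonzero weights of $Q$ gives an automaton that computes $1/Q$ on $\operatorname{supp}Q$ and zero elsewhere. Take its product with a probabilistic automaton for $P$. The product is nonnegative, has at most $nm$ states, and has joint spectral radius at most $1/\tau$. It computes $f=P/Q$ on $\operatorname{supp}Q$, and $f=0$ elsewhere.

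Put $d=(n+1)m$, take $K$ from Lemma 11, and write $\|g\|=\max_{|u|\le K}|g(u)|$. Lemma 4 gives a string $w_0$ with $|w_0|\le2^d$, $f(w_0)=0$ and $\chi(w_0)=1$. For a set $S$ of states of the product, let $f_S$ be the function computed by its restriction to $S$. By nonnegativity, $f_S(w_0)=0$.

Let $W=CdK$, where $C$ is a large absolute constant. We prove by induction on $|S|$ that
$$\|f_S-\chi\|\ge\tau^{W|S|}.\tag{5}$$
For $S=\emptyset$, this holds because $\operatorname{supp}Q$ contains a string of length below $m$.

Let $S\ne\emptyset$, let $(\lambda,M,\mu)$ be the restricted automaton, and put $\delta=\tau^{W(|S|-1)}$. We may assume that $\|f_S-\chi\|<\delta/2$. By induction, $\|f_S-f_{S\setminus\{p\}}\|\ge\delta/2$ for every $p\in S$. This difference is the weight of the paths that visit $p$, and there are at most $K+1$ positions for a visit. So for every $p\in S$ there are strings $u,u'$ with
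$$|uu'|\le K,\qquad(\lambda M_u)_p\,(M_{u'}\mu)_p\ge\frac{\delta}{2(K+1)}.\tag{6}$$

Let $\rho$ be the larger of one and the joint spectral radius of the restriction, so that $1\le\rho\le1/\tau$. Put
$$\beta=\frac{\delta\,d^{-d}}{4(K+1)},\qquad t=\lceil2^d\ln(1/\beta)\rceil .$$
We claim that some $w$ with $|w|\le dt+K$ satisfies
$$|f_S(w)-\chi(w)|\ge\beta\rho^{|w|-K}.\tag{7}$$
If $\ln\rho\le2^{-d}$, take $w=w_0$. The left side is one and the right side is at most $e\beta\le1$. Otherwise, take $p,v$ from Lemma 12 and $u,u'$ from (6), and put $w=uvu'$. Then
$$f_S(w)\ge2\beta\rho^{|v|}\ge2\beta\rho^t\ge2 .$$
Hence $f_S(w)-\chi(w)\ge f_S(w)/2\ge\beta\rho^{|v|}$, which proves (7).

The function $f_S-\chi$ has an automaton with at most $d$ states and joint spectral radius at most $\rho$. Lemma 11 and (7) give
$$\|f_S-\chi\|\ge\frac{\beta\,\tau^K}{e\,(2dt+2K+1)^{2K}}.$$
Since $\ln(1/\beta)\le3Wd/\tau$, we have $2dt+2K+1\le2^{O(d)}C/\tau$. The right side is therefore at least $\delta\,\tau^{3K}2^{-O(K(d+\log C))}$, where the implied constants do not depend on $C$. For large $C$ this is at least $\delta\tau^W$, which proves (5).

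Now let $S$ be the set of all states. Some $w$ with $|w|\le K$ has $|f(w)-\chi(w)|\ge\tau^{Wd}$. Both functions vanish outside $\operatorname{supp}Q$, so $Q(w)\ge\tau^{K+2}$. Thus $|P(w)-Q(w)|\ge\tau^{Wd+K+2}$, and $Wd=O(d^4\log d)$. ∎

## 5 Representation by Stochastic Regular Expressions

The tester of [2] takes its reference as a *stochastic regular expression* (SRE). These expressions are generated by
$$r::=\delta_\sigma\mid\alpha r_1+(1-\alpha)r_2\mid r_1r_2\mid r^*_\alpha,\qquad0<\alpha<1 .$$
Here $\delta_\sigma$ emits the letter $\sigma$, a product concatenates independent samples, and $r^*_\alpha=\sum_{j\ge1}\alpha(1-\alpha)^{j-1}r^j$. The *size* of an SRE is the number of nodes in its syntax tree. Converting an automaton to an expression can be expensive, so Theorem 5 does not transfer directly.

**Theorem 13.** *For every power of two $k\ge2$, there are binary SREs $P,Q$ of size $O(k^2\log^3k)$ such that both KL divergences are infinite and $\|P-Q\|_1\le2^{3-2^k}$. The parameters of $Q$ are rationals with $\mathrm{poly}(k)$ bits.*

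*Proof.* We first work with formal series over $\Gamma$. A scalar stands for a multiple of the empty string, and a set of letters such as $\Gamma_{<j}$ stands for the sum of its elements. The letter $j$ is written $\mathbf j$. Products over indices are taken in decreasing order.

*Step 1: an expression for $g$.* Put $b_j=1/B_j$, and let
$$E_j=\Gamma_{\le j}^*\,\mathbf j,\qquad F_j^+=\Gamma_{<j}^*\big(1+2\Gamma_{>j}(2\Gamma)^*\big),\qquad F_j^-=2\,\Gamma_{<j}^*\,\mathbf j\,\Gamma_{\le j}^*\,\mathbf j\,(2\Gamma)^* .$$
An accepting path of $\mathcal A_k$ visits a decreasing sequence of levels $\{x_i,y_i\}$. At each level $i$ before the last, it reads a string of $E_i$, and each such string arises once. At the last level $j$, it contributes $F_j^+$ if it stops in $x_j$ or moves from $x_j$ to $z$. It contributes $-F_j^-$ if it moves from $y_j$ to $z$.

The initial weight and the weights between levels multiply to
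$$\frac{c_j}{B_k}\prod_{i>j\text{ visited}}B_i=(1-b_j)\prod_{i>j\text{ skipped}}b_i,$$
because $\prod_{j<i<k}B_i=B_k/B_{j+1}$. Therefore
$$g=\sum_j(1-b_j)\prod_{i>j}(b_i+E_i)\,(F_j^+-F_j^-).$$

*Step 2: removing the subtraction.* Define
$$N^\pm=\sum_j\prod_{i>j}(1+E_i)\,F_j^\pm .$$
Every string in the support of $N^\pm$ labels an accepting path of $\mathcal A_k$, so $N^\pm(Z)=0$. Consider the matrices
$$V_j=\begin{pmatrix}b_j+E_j&1-b_j&(1-b_j)F_j^++b_jF_j^-\\0&1+E_j&F_j^-\\0&0&1\end{pmatrix}.$$
By induction, the first row of $V_{k-1}\cdots V_{j+1}$ begins with the entries $U$ and $A-U$, where $U=\prod_{i>j}(b_i+E_i)$ and $A=\prod_{i>j}(1+E_i)$. Multiplying by $V_j$ adds $AF_j^-+(1-b_j)U(F_j^+-F_j^-)$ to the third entry. So $N^-+g$ is the $(1,3)$ entry of $V_{k-1}\cdots V_0$. Exchanging $F^+$ and $F^-$ gives $N^+-g$ in the same way. The series $N^-$ and $N^+$ are the corresponding $(2,3)$ entries, and they do not involve the numbers $b_j$.

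Split the matrix product in half recursively. Let $s_a(k)$ count the occurrences of matrix entries in the resulting expression for an entry $a$ places above the diagonal. Then $s_0(k)=k$ and $s_a(k)\le2\sum_{a'\le a}s_{a'}(k/2)$. Hence $s_2(k)=O(k\log^2k)$.

*Step 3: removing the empty string.* Let $\#$ denote the bit $0$, and let $\langle i\rangle$ be the binary code of $i$ of length $\log_2k$. For $-1\le j<k$, define the morphism
$$\varphi_j(i)=\#^{j+1}\langle i\rangle\#^{k-1-j}.$$
Then $\varphi_j(w)\#=\#\varphi_{j-1}(w)$ for $j\ge0$. So replacing each $V_j$ by $\varphi_j(V_j)\#$ replaces every string $w$ in the product by its injective encoding $\#^k\varphi_{-1}(w)$.

Inside each matrix entry, write $X^*=1+X^+$, distribute, and drop zero terms. This leaves boundedly many terms, each ending in $\#$. Each entry thus becomes an expression of size $O(k\log k)$, built from letters, positive scalars, sums, products and $X^+$. The encoding of $\Gamma^*$ is $\#^k+\#^k\varphi_{-1}(\Gamma)^+$, which has the same form.

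*Step 4: normalisation.* Give every bit weight $1/4$. The argument of each iteration then has mass at most $2k\cdot4^{-k}\le1/2$, so every subexpression has finite mass. Divide each subexpression by its mass. Sums become convex combinations, and $X^+$ becomes a discounted star with $\alpha=1-\operatorname{mass}(X)$. Denote the SRE obtained from a series $s$ by $\overline s$, and put
$$Q=\tfrac12\delta_0\,\overline{N^-+\Gamma^*}+\tfrac12\delta_1\,\overline{N^+},\qquad P=\tfrac12\delta_0\,\overline{N^-+g}+\tfrac12\delta_1\,\overline{(N^+-g)+\Gamma^*}.$$

The encoding of $Z$ is missing from $P$ in the first branch and from $Q$ in the second. In each branch the other language contains it. So both divergences are infinite.

In each branch, the series containing $\Gamma^*$ exceeds the other by $1-g(w)=2^{|w|-\ell}$. After encoding and weighting, the larger series has mass at least $4^{-k}$. The difference has mass at most $4^{-k}2^{1-\ell}$. The normalised series are therefore within $2^{2-\ell}$ in $\ell_1$.

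Finally, the masses used in $Q$ are obtained from the constants $1/4$ and $2$ by formulas of polynomial size over sums, products and $a\mapsto a/(1-a)$. They have polynomially many bits. ∎

## 6 Identity Testing in KL Divergence

**Definition 14 (KL Identity Testing).** Fix a reference $Q$, a class $\mathcal C$ of sources, and $0<\varepsilon\le1$. A *reverse tester* draws independent samples from $P$. It must meet each of the following requirements with probability at least $0.8$:

- **(Completeness)** It accepts if $P=Q$.
- **(Soundness)** It rejects if $P\in\mathcal C$ and $D_{\mathrm{KL}}(Q\|P)>\varepsilon$.

The least sufficient number of samples is $N_{\mathrm{rev}}(Q,\mathcal C,\varepsilon)$. We define $N_{\mathrm{fwd}}(Q,\mathcal C,\varepsilon)$ in the same way, using $D_{\mathrm{KL}}(P\|Q)$.

**Definition 15 (Support Gap).** The *support gap* of $Q$ against $n$ states is
$$\gamma_n(Q)=\inf\{H^2(P,Q):P\in\mathcal P(n),\ \operatorname{supp}Q\not\subseteq\operatorname{supp}P\}.$$

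### 6.1 Reducing KL Divergence to Hellinger Distance

We begin with a standard comparison, proved in the appendix.

**Lemma 16.** *Let $X$ have length scale $L$, and let $H^2(X,Y)\le h\le1/2$. Then $Y(|w|\ge T(h))\le6h$. If moreover $Y(w)\ge\xi^{|w|+2}$ on $\operatorname{supp}X$, where $0<\xi\le1/2$, then*
$$D_{\mathrm{KL}}(X\|Y)=O\big(Lh\ln(1/h)\ln(1/\xi)\big).$$

A source in $\mathcal P(n)$ may have arbitrarily small weights, so the second hypothesis is not automatic. The next lemma shows that a source well inside the support gap covers $\operatorname{supp}Q$ without using its small weights.

**Lemma 17.** *Let $Q$ have length scale $L$, and let $0<h\le\gamma_n(Q)/14$. Every $P\in\mathcal P(n)$ with $H^2(P,Q)\le h$ satisfies*
$$D_{\mathrm{KL}}(Q\|P)=O\big(Lh\ln^2(nL|\Sigma|/h)\big).$$

*Proof.* Put $T=T(h)$ and $\xi=h/((T+1)(n|\Sigma|+1))$. Delete all weights below $\xi$ from a probabilistic automaton for $P$, and let $P'\le P$ be the resulting function.

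A run that emits fewer than $T$ letters makes at most $T+1$ random choices. Each choice uses a deleted weight with probability at most $(n|\Sigma|+1)\xi$. Longer runs have probability at most $6h$ by Lemma 16. So $P'$ has mass at least $1-7h$.

Its normalisation $P''$ lies in $\mathcal P(n)$ and satisfies $H^2(P'',P)\le7h$. Hence
$$H^2(P'',Q)\le(1+\sqrt7)^2h<\gamma_n(Q).$$
By the definition of the support gap, $P'$ is positive on $\operatorname{supp}Q$. Thus $P(w)\ge P'(w)\ge\xi^{|w|+2}$ there, and Lemma 16 applies. ∎

It remains to test in Hellinger distance.

> **Algorithm 1: Hellinger Tester**
>
> **Input:** A reference $Q$ of length scale $L$, a bound $n$, a threshold $0<h\le1/2$, and sample access to $P$.
>
> 1. **Truncation.** Put $T=T(h^2/16)$. Merge all strings of length at least $T$ into one outcome $\bot$.
> 2. **Grid.** Put $G=\lceil32(T+1)(n|\Sigma|+1)/h^2\rceil$. There are $J=(G+1)^{n^2|\Sigma|+2n}$ automata with $n$ states and weights in $\{0,1/G,\dots,1\}$. Each computes a function $R$ on $\Sigma^{<T}$, which we extend by $R(\bot)=1$. Keep those with $\sum_w\sqrt{R(w)Q(w)}\le1-h/2$, where the sum includes $\bot$.
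> 3. **Sampling.** Draw $N=\lceil(2/h)\ln(12J)\rceil$ samples $w_1,\dots,w_N$.
> 4. **Decision.** Reject if some kept $R$ satisfies $\prod_iR(w_i)\ge\frac15\prod_iQ(w_i)$. Otherwise accept.

### 6.2 Correctness and Analysis

**Lemma 18.** *Algorithm 1 uses $O\big(n^2|\Sigma|h^{-1}\ln(nL|\Sigma|/h)\big)$ samples. It accepts $Q$ with probability at least $0.8$. It rejects every $P\in\mathcal P(n)$ with $H^2(P,Q)\ge h$ with probability at least $0.8$.*

*Proof.* The sample bound follows from the choice of $N$. Suppose that $P=Q$. Apply Markov's inequality to $\prod_i\sqrt{R(w_i)/Q(w_i)}$, and take a union bound over $R$. The probability of rejection is at most $J\sqrt5(1-h/2)^N<0.2$.

Now suppose that $H^2(P,Q)\ge h$. Round the weights of a probabilistic automaton for $P$ up to the grid. The resulting $R$ satisfies $R\ge P$ on every outcome, including $\bot$.

Consider all runs, cut off after $T+1$ choices. Their total weight is one before rounding. After rounding it is at most
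$$\big(1+(n|\Sigma|+1)/G\big)^{T+1}\le1+h^2/16.$$
No run loses weight, so $\sum_{|w|<T}(R(w)-P(w))\le h^2/16$. Using $\sqrt R\le\sqrt P+\sqrt{R-P}$ and the Cauchy–Schwarz inequality, we obtain
$$\sum_w\sqrt{R(w)Q(w)}\le(1-h)+h/4+\sqrt{Q(\bot)}\le1-h/2 .$$
So $R$ is kept, and acceptance implies $\prod_iP(w_i)<\frac15\prod_iQ(w_i)$. Summing over the samples with this property shows that they have probability at most $1/5$ under $P$. ∎

**Theorem 19 (Sample Complexity for Each Reference).** *Let $Q$ have length scale $L$, and let $\gamma=\gamma_n(Q)>0$. Then*
$$\frac{0.18}{\gamma}\le N_{\mathrm{rev}}(Q,\mathcal P(n),\varepsilon)\le\widetilde O\Big(n^2|\Sigma|\Big(\frac1\gamma+\frac L\varepsilon\Big)\Big).$$

*Proof.* A tester must reject every $P$ in Definition 15. With $N$ samples, this requires total variation distance at least $0.6$ between $P^{\otimes N}$ and $Q^{\otimes N}$. Hence $0.6\le\sqrt{2NH^2(P,Q)}$, which gives the lower bound.

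For the upper bound, choose $h\le\gamma/14$ so that the bound in Lemma 17 is at most $\varepsilon$. This is possible with $1/h=O\big(1/\gamma+(L/\varepsilon)\ln^2(nL|\Sigma|/\varepsilon)\big)$. Every source that must be rejected then has $H^2(P,Q)>h$, and Lemma 18 applies. ∎

**Corollary 20 (The Worst Case).** *For every $Q\in\mathcal P(n,\tau)$, both $N_{\mathrm{rev}}(Q,\mathcal P(n),\varepsilon)$ and $N_{\mathrm{fwd}}(Q,\mathcal P(n,\tau),\varepsilon)$ are*
$$\widetilde O\Big(n^2|\Sigma|\big(\tau^{-n2^n-1}+n\tau^{-n}/\varepsilon\big)\Big).$$
*Now fix $\varepsilon$, and let both reference and source range over $\mathcal P(n,\tau)$. In either direction, the worst-case sample complexity is:*

*(a) between $2^{2^{\Omega(n/\log n)}}$ and $2^{2^{O(n)}}$ for $|\Sigma|=2$ and $\tau=1/64$;*

*(b) $2^{2^{\Theta(n)}}$ for $|\Sigma|\le n$ and $\tau=n^{-2}$.*

*Proof.* Lemma 4 gives $\gamma_n(Q)\ge\frac12\tau^{n2^n+1}$, and $Q$ has length scale $n\tau^{-n}$. So Theorem 19 gives the reverse upper bound.

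For the forward bound, let $P\in\mathcal P(n,\tau)$ and $H^2(P,Q)\le h<\frac12\tau^{n2^n+1}$. Lemma 4 with the roles exchanged gives $\operatorname{supp}P\subseteq\operatorname{supp}Q$. Apply Lemma 16 with $X=P$, $Y=Q$ and $\xi=\tau$. Choose $h$ so that its bound is at most $\varepsilon$, and use Lemma 18.

For the lower bounds, take the largest $k$ for which the pair in Theorem 5 lies in the class. Distinguishing that pair requires $N\cdot\frac12\|P-Q\|_1\ge0.6$, so $N\ge2^{2^k}$. ∎

By the same argument, the expressions of Theorem 13 require at least $2^{2^k-3}$ samples.

**Corollary 21 (Unambiguous References).** *For $Q$ as in Theorem 10,*
$$N_{\mathrm{rev}}(Q,\mathcal P(n),\varepsilon)=\widetilde O\Big(n^2|\Sigma|\big(\tau^{-O((nm)^4\log(nm))}+m\tau^{-m}/\varepsilon\big)\Big).$$
*For the two-state deterministic reference $U=(\frac12\delta_0+\frac12\delta_1)^*_{1/2}$, this sample complexity is $\Omega(4^n)$.*

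*Proof.* Every $w$ satisfies $H^2(P,Q)\ge\frac18|P(w)-Q(w)|^2$, so the upper bound follows from Theorems 10 and 19.

For the lower bound, note that $U(w)=4^{-|w|}$ on nonempty strings. For $n\ge3$, conditioning $U$ on $w\ne0^{n-2}$ gives a member of $\mathcal P(n)$. Hence $\gamma_n(U)\le4^{2-n}$. ∎

### 6.3 Trade-offs in KL Testing

Three observations show what the assumptions contribute.

1. **The choice of distance.** The references of Theorem 5(a) have $Q(|w|\ge t)\le2^{2-t}$. Merging the strings of length at least $\log_2(1/\varepsilon)+4$ leaves $O(1/\varepsilon)$ outcomes, and reduces the $\ell_1$ distance to any source by at most $\varepsilon/2$. These references can therefore be tested in $\ell_1$ with $\mathrm{poly}(1/\varepsilon)$ samples, independently of $n$.

2. **The forward direction needs a restriction on the weights of the source.** Let $Q\in\mathcal P(m,\tau)$, and put $P=(1-\eta)Q+\eta(\delta_\sigma)^*_\alpha\in\mathcal P(m+2)$. For the event $E=\{|w|\ge t\}$ and small $\alpha$, we have $P(E)\ge\eta/2$. Data processing gives $D_{\mathrm{KL}}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$, which is unbounded in $t$. Since $\eta$ is arbitrary, $N_{\mathrm{fwd}}(Q,\mathcal P(m+2),\varepsilon)=\infty$.

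3. **The reverse direction needs nonnegative weights.** The stochastic language proportional to $U(w)(1-|w|/t)^2$ has a real-weighted automaton with four states. It vanishes at length $t$, and it tends to $U$ in $\ell_1$ as $t\to\infty$. No finite number of samples suffices against such sources.

## 7 Conclusion and Future Work

Identity testing for stochastic languages extends to KL divergence when the source is a probabilistic automaton of bounded size, provided that its weights are bounded below in the forward direction. The worst-case cost is doubly exponential. In the reverse direction this cost comes from the support gap, which is only singly exponentially small for unambiguous references with weights bounded below. Our upper bounds count samples only; Algorithm 1 is an exhaustive search.

### Future Work

1. Over two letters, a factor $\log n$ separates the top exponents in Corollary 20. For expressions of size $s$, our top exponent is only $\sqrt s$ up to logarithms.
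2. For the reference $U$, the logarithm of the reverse sample complexity at fixed accuracy lies between $\Omega(n)$ and $O(n^4\log n)$. We do not know its order.
3. Our hard references grow with $n$. We do not know whether one fixed ambiguous reference can have a doubly exponentially small support gap.

## A Supplementary Proofs

**Proof of Lemma 11.** We may assume that $g\ne0$. For $0<\eta\le1$, put
$$S(\eta)=\sup_w|g(w)|(\rho e^\eta)^{-|w|}<\infty .$$
We first show that this supremum is attained at a string of length at most $K/\eta$.

Let $A_\sigma=M_\sigma/(\rho e^\eta)$, acting on row vectors, and define $\|x\|_a=\sup_w|xA_w\mu|$. The kernel of this seminorm is invariant under each $A_\sigma$. Passing to the quotient increases neither the dimension nor the joint spectral radius, so we may assume that $\|\cdot\|_a$ is a norm. Each $A_\sigma$ has operator norm at most one in it, and $\|\lambda\|_a=S(\eta)$. Define a second norm by
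$$\|x\|_b=\sup_we^{\eta|w|/2}\|xA_w\|_a .$$
It is finite by the bound on the joint spectral radius. Each $A_\sigma$ has operator norm at most $e^{-\eta/2}$ in it.

The next step follows [5]. John's theorem states that every norm in dimension at most $d$ is within a factor $\sqrt d$ of a Euclidean norm. Choose such Euclidean norms for $\|\cdot\|_a$ and $\|\cdot\|_b$. Take a basis that is orthonormal for the first and orthogonal for the second, ordered by nondecreasing length in the second. In this basis, every string $v$ of length $t$ satisfies
$$|A_v(i,j)|\le\sqrt d\quad\text{for all }i,j,\qquad|A_v(i,j)|\le\sqrt d\,e^{-\eta t/2}\quad\text{for }j\ge i.$$

An entry of a product of $d$ such matrices is a sum of at most $d^{d-1}$ terms. Every term has a step with $j\ge i$, since $d+1$ indices cannot decrease strictly. The product therefore has operator norm, with respect to $\|\cdot\|_a$, at most
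$$d^{3/2}\cdot d^{d-1}\cdot d^{d/2}e^{-\eta t/2}\le d^{2d}e^{-\eta t/2}=:q .$$
Take $t=\lfloor4d\ln d/\eta\rfloor+1$. Then $q<1$ and $dt\le K/\eta$. Every $w$ with $|w|\ge dt$ satisfies $|\lambda A_w\mu|\le\|\lambda A_w\|_a\le qS(\eta)$. So the supremum is attained at a shorter string, as claimed.

Evaluating at a maximising string gives $S(\eta)\le e^KS(2\eta)$ for $\eta\le1/2$. It also gives $S(1)\le\max_{|u|\le K}|g(u)|$. Given $w$, let $j\ge0$ be least with $2^j\ge|w|$. Then
$$|g(w)|\le e\rho^{|w|}S(2^{-j})\le e\rho^{|w|}e^{Kj}S(1).$$
Since $e^j\le4^j\le(2|w|+1)^2$, the lemma follows. ∎

**Proof of Lemma 12.** Let $V$ be the entrywise maximum of the matrices $M_w$ with $|w|=t$. Since $\rho>0$, the weighted graph of $V$ has a cycle. Let $\omega>0$ be the largest geometric mean of the weights on a simple cycle.

Every walk decomposes into a simple path and simple cycles. So the entries of $V^N$ are $O((d\omega)^N)$ as $N\to\infty$. These entries dominate those of $M_w$ for every $w$ of length $Nt$. Hence $\rho^t\le d\omega$.

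Take a simple cycle attaining $\omega$, with $j\le d$ edges, and let $p$ be a state on it. The weight of each edge is attained by a string of length $t$. By nonnegativity, the concatenation $v$ of these strings satisfies $M_v(p,p)\ge\omega^j\ge d^{-d}\rho^{jt}$. ∎

**Proof of Lemma 16.** Put $T=T(h)$ and $E=\{|w|\ge T\}$. The triangle inequality in $\ell_2$ gives $\sqrt{Y(E)}\le\sqrt{X(E)}+\sqrt{2h}$. Hence $Y(E)\le6h$.

For the second claim, write
$$D_{\mathrm{KL}}(X\|Y)=\sum_w\Big(X(w)\ln\frac{X(w)}{Y(w)}-X(w)+Y(w)\Big).$$
For $0\le a\le4$, we have $a\ln a-a+1\le(a-1)^2\le9(\sqrt a-1)^2$. For $a>4$, we have $a\ln a-a+1\le4(\ln a)(\sqrt a-1)^2$.

Put $\Lambda=(T+1)\ln(1/\xi)\ge1$. Outside $E$ we have $X(w)\le e^\Lambda Y(w)$. Each summand there is therefore at most $9\Lambda(\sqrt{X(w)}-\sqrt{Y(w)})^2$, and these summands total at most $18\Lambda h$.

On $E$, each summand is at most $X(w)(|w|+2)\ln(1/\xi)+Y(w)$. Moreover,
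$$\sum_{w\in E}|w|X(w)\le Th+\sum_{t>T}e^{1-t/L}\le(T+L)h .$$
The whole sum is thus $O(Th\ln(1/\xi))$, and $T=O(L\ln(1/h))$. ∎
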